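# A TOTALLY DUAL INTEGRAL DESCRIPTION OF GENERAL FACTORS WITH GAPS OF LENGTH AT MOST ONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A general factor of a graph has, at each node, a degree from a prescribed set. For all prescribed sets that never skip two consecutive integers, the convex hull of the factors is described, with a half-integral min-max relation and a totally dual integral defining system. The description uses blossom inequalities that carry edge weights and can be checked by ordinary weighted matching. The weights cannot be avoided. Once $\{1\}$ and one such set that is neither an interval nor a parity interval are allowed, facets can need exponentially large coefficients, and membership in the minimal totally dual integral system is coNP-hard.

**1. Introduction.** A totally dual integral (TDI) system for a combinatorial problem gives a min-max theorem for every choice of integral weights. Cook [1] and Pulleyblank [13] found the minimal TDI system for $b$-matchings, and Cook and Pulleyblank [2] extended it to edge capacities.

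In a $b$-matching the degree of a node $v$ lies in $\{0,1,\dots,b_v\}$. Lovász [10] replaced this interval by an arbitrary set $B_v$. The resulting general factor problem is NP-hard, but it has a structure theory when no $B_v$ skips two consecutive integers. Following Sebő [16], such sets will be called sponges.

For sponges, Cornuéjols [3] gave a polynomial algorithm for finding a factor and Sebő [15] gave a good characterization. The weighted problem was solved by Dudycz and Paluch [4] (see also Kobayashi [9]), and recently in strongly polynomial time [19].

Less is known about the polytope. If each $B_v$ is an interval or a parity interval $\{l,l+2,\dots,h\}$, the theorem of Edmonds and Johnson [7] describes it by inequalities with bounded coefficients. No other sponge can be simulated by a matching gadget (Shao and Živný [17]). Pap [12] gave an implicit TDI description, with large coefficients, for restricted 2-matchings. Szabó [18] reduced weighted factors to Pap's packing problem when no $B_v$ has gaps of both parities. No defining system for arbitrary sponges seems to have been known.

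Such a system is given here. Besides the obvious bounds, it consists of *critical inequalities*, which are weighted versions of the inequalities for $b$-critical subgraphs. For integral costs the dual program has a half-integral optimal solution (Theorem 3). Passing to integral half-sums, among which are the $b$-bicritical inequalities of [1], gives a TDI system (Theorem 4).

The critical inequalities have a weight vector as a parameter, and the system is not minimal. Section 6 explains both features. Allow only $\{1\}$ and one fixed sponge of nonnegative integers that is neither an interval nor a parity interval. Then every rational cone $\{z\ge 0:Rz=0\}$ occurs as the cone of valid inequalities tight on some face of a factor polytope (Theorem 5). It follows that facets can have exponential coefficients. It also follows that, unless NP = coNP, the members of the minimal TDI system have no good characterization like the one in [1] (Theorem 6).

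**2. TDI systems and essential inequalities.** Inequalities will be written in the form $cx\ge\beta$. A system defining a nonempty integer polytope $P$ is TDI if, for each integral $c$, the inequality $cx\ge\min\{cx':x'\in P\}$ is a nonnegative integral combination of its members.

Infinite systems are permitted, since a finite TDI subsystem can always be extracted. Indeed, the integral vectors $c$ minimized at a given vertex are the nonnegative integral combinations of finitely many of them. It suffices to keep the inequalities used for these generators, over all vertices.

Call an inequality *trivial* if its left-hand side is constant on $P$. A nontrivial valid inequality with integral left-hand side, tight somewhere on $P$, is *essential* if it is not the sum of two nontrivial valid inequalities with integral left-hand sides.

THEOREM 1 (Schrijver [14]). *If $P$ has full dimension, its essential inequalities form the unique minimal* TDI *defining system with integral left-hand sides.*

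For an integer polytope of lower dimension, Theorem 1 applies within the affine hull. The essential inequalities are then those that occur in every such TDI system, up to adding an equation satisfied by $P$.

**3. General factors.** Let $G$ be a graph with node set $V$ and edge set $E$. Parallel edges are allowed, but loops are not. For $U\subseteq V$, the edges with two ends in $U$ form $\gamma(U)$, and those with one end in $U$ form $\delta(U)$. Write $x(F)=\sum_{e\in F}x_e$. A *signed node* of $U$ is a vector $\pm\chi_v$, where $\chi_v$ is the unit vector of a node $v\in U$.

A *sponge* is a nonempty finite set of integers whose successive members differ by 1 or 2. Cutting it wherever the difference is 1 divides it into *runs* of the form $\{l,l+2,\dots,h\}$. For example, $\{0,2,3,5,6\}$ has runs $\{0,2\}$, $\{3,5\}$ and $\{6\}$. If a run ends at $h$ and is not the last run, then $h+1$ belongs to the sponge. The same holds at the lower end.

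Let each edge have a positive integral capacity $u_e$ and each node a sponge $B_v$. A *factor* is an integral vector $x$ with

(3.1) $\qquad 0\le x_e\le u_e\quad$ for every $e$ in $E$,

such that $x(\delta(v))\in B_v$ for every $v$. Let $P(G,B)$ be the convex hull of the factors. It satisfies

(3.2) $\qquad \min B_v\le x(\delta(v))\le\max B_v\quad$ for every $v$ in $V$.

Lovász's structure theorem will be needed for bidirected graphs. Let $H$ be a graph with positive integral capacities $u_e$ and sponges $A_v$. Let $M$ be a matrix whose column $M_e$ is the sum of two signed nodes, one at each end of $e$.

A *solution* is a pair $(x,b)$ with $x$ integral, $0\le x\le u$, and $b_v\in A_v$ for all $v$. Its *error* is $d=b-Mx$. It is *optimal* if $\|d\|_1$ has its least possible value, $\eta$. A signed node $s$ is *present* in a solution if $s\cdot d>0$, and is *active* if it is present in some optimal solution.

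Let $D$ be the set of nodes at which both signs are active. Put $\varepsilon_v=1$ if only $\chi_v$ is active, $\varepsilon_v=-1$ if only $-\chi_v$ is active, and $\varepsilon_v=0$ otherwise.

THEOREM 2 (essentially Lovász [10]). *Let $(x,b)$ be optimal, with error $d$.*

(i) *If $\varepsilon_v=1$ then $b_v=\min A_v$. If $\varepsilon_v=-1$ then $b_v=\max A_v$.*

(ii) *Let $e$ have no end in $D$. If $\varepsilon\cdot M_e>0$ then $x_e=u_e$. If $\varepsilon\cdot M_e<0$ then $x_e=0$.*

(iii) *Let $K$ be the node set of a component of $H[D]$. Each $e\in\delta(K)$ has $\varepsilon\cdot M_e=1$ or $-1$; put $a_e=u_e$ or $0$ accordingly. Then*
$$\sum_{v\in K}|d_v|+\sum_{e\in\delta(K)}|x_e-a_e|=1.\tag{3.3}$$

(iv) *Fix $x=a$ on $\delta(K)$, and let $x$ vary on $\gamma(K)$ and $b$ on $K$. The error on $K$ cannot be made zero. There are runs $J_v$ of $A_v$, for $v\in K$, such that it can be made equal to any given signed node of $K$ with all $b_v\in J_v$.*

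A proof is included because this precise form is needed.

*Proof.* Let $t=\pm\chi_v$ be present in an optimal solution. A *move* of $t$ lowers $t\cdot d$ in one of two ways. Either $x_e$ is changed by one, within its bounds, for an edge $e$ at $v$, or $b_v$ is replaced by a neighboring member of $A_v$.

By optimality, a move gives another optimal solution, with error $d-t+t'$ for a signed node $t'$ that is then present. For a move of the second kind, $t'=-t$ and $b_v$ changes by 2, so $b_v$ stays in its run. Moves are reversible. Comparing coordinates gives the following fact.

(3.4) If $t$ is present in an optimal solution $X$, and a solution $Y$ has $t\cdot d(Y)<t\cdot d(X)$, then some move of $t$ changes a coordinate of $X$ toward its value in $Y$ without passing it.

Let $\mathscr C$ be the set of solutions reachable from $(x,b)$ by moves. For an optimal $Y$, apply (3.4) as long as possible. Since the errors have equal norms, this ends at a member of $\mathscr C$ with error $d(Y)$. So each active signed node is present in a member of $\mathscr C$.

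If $\varepsilon_v=1$, no move changes $b_v$. Thus $b_v$ is constant on $\mathscr C$, and a member in which $\chi_v$ is present shows that $b_v=\min A_v$. With the symmetric case, this proves (i).

Write $M_e=\alpha+\alpha'$ as a sum of signed nodes. A move that raises $x_e$ replaces $\alpha$ by $-\alpha'$, or $\alpha'$ by $-\alpha$. Hence, in an optimal solution:

(3.5) If $\alpha$ is present and $-\alpha'$ is not active, then $x_e=u_e$. If $-\alpha$ is present and $\alpha'$ is not active, then $x_e=0$.

In the cases covered by (ii), no move changes $x_e$, so (3.5) proves (ii). Now let $e\in\delta(K)$, with $\alpha$ at its end in $K$. If neither $\alpha'$ nor $-\alpha'$ were active, $x_e$ would be constant on $\mathscr C$ and, by (3.5), equal to both $0$ and $u_e$. So exactly one is active, and $\varepsilon\cdot M_e=\pm1$.

The rest depends on the following claim.

(3.6) Let $s,t$ be signed nodes of $K$, with $t$ present in $X\in\mathscr C$. Then moves within $H[K]$ lead from $X$ to a solution with error $d(X)-t+s$.

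First let $s=-t$. Among optimal solutions in which $-t$ is present, choose $Y$ nearest to $X$ in the $\ell_1$ norm. Put $d'=d(Y)+t$, which has norm $\eta-1$. If a signed node $t'$ satisfied $t'\cdot d'>\max\{0,t'\cdot d(X)\}$, then (3.4) would bring $Y$ nearer to $X$ while keeping $-t$ present. It follows that $d(X)-d'$ is a single signed node. It equals $t$, since $t\cdot d'\le0<t\cdot d(X)$.

Thus $d(X)=d'+t$ and $d(Y)=d'-t$. Repeated use of (3.4) gives moves from $X$ toward $Y$ with successive errors $d'+t_0,\dots,d'+t_m$, where $t_0=t$ and $t_m=-t$. Each coordinate changes monotonically and in equal steps, so the same changes can be made to $X$ in the reverse order. The errors are then $d'-t_m,\dots,d'-t_0$, and all these solutions are optimal. Therefore each $-t_i$ is active. The moves stay in $D$, and hence in $K$.

Next let $e$ be an edge of $H[K]$ at the node of $t$. If the moves just found change $x_e$, they visit the other end of $e$. If they do not, one of $t$ and $-t$ can be moved across $e$, because $x_e>0$ or $x_e<u_e$. Since $H[K]$ is connected, (3.6) follows.

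The left-hand side of (3.3) is constant on $\mathscr C$, because a move into $K$ across $e$ brings $x_e$ one unit nearer to $a_e$. Choose $X\in\mathscr C$ in which a signed node $t$ of $K$ is present. If $d(X)-t$ were nonzero on $K$, then (3.6) would give a smaller error. If $X$ had $x_e\ne a_e$ for some $e\in\delta(K)$, then (3.6) would give a solution violating (3.5). This proves (3.3).

For (iv), a choice with zero error on $K$ would improve this $X$. The second assertion is (3.6), with $J_v$ the run containing the value of $b_v$ in $X$. □

**4. Critical inequalities.** A *frame* is a pair $(U,a)$, where $U\subseteq V$ is nonempty and $a_e\in\{0,u_e\}$ for each $e\in\delta(U)$. For such an edge, $|x_e-a_e|$ is regarded as the affine function $x_e$ or $u_e-x_e$. If $v$ is its end in $U$, put $s(e)=\chi_v$ when $a_e=0$ and $s(e)=-\chi_v$ when $a_e=u_e$.

A *state* of the frame is a pair $X=(x,\xi)$. Here $x$ is an integral vector on $\gamma(U)$ satisfying (3.1), and $\xi$ assigns a nonnegative integer to each signed node $s$ of $U$. The state is said to have $\xi(s)$ *defects* $s$, and $|\xi|$ is its total number of defects. Its degrees are
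$$\deg_v(X)=x(\delta(v)\cap\gamma(U))+a(\delta(v)\cap\delta(U))+\xi(\chi_v)-\xi(-\chi_v).$$

An integral vector $x$ on $E$ satisfying (3.1) induces a state $x[U]$, in which each $e\in\delta(U)$ contributes $|x_e-a_e|$ defects $s(e)$. This state depends affinely on $x$ and has the same degrees as $x$ on $U$.

Choose a run $I_v$ of $B_v$ for each $v\in U$. An *$I$-state* has $\deg_v\in I_v$ for every $v$. An *exit state* has no defects and has $\deg_v\in I_v$ except at one node, where
$$\deg_v\in B_v\cap\{\min I_v-1,\ \max I_v+1\}.$$

Let $w$, $\lambda$ and $\beta$ be integral, and give a state the weight $\Phi(X)=wx+\lambda\xi$. The inequality
$$\sum_{e\in\gamma(U)}w_ex_e+\sum_{e\in\delta(U)}\lambda(s(e))\,|x_e-a_e|\ \ge\ \beta\tag{4.1}$$
is *critical* if, for some choice of runs:

(C1) for each signed node $s$ of $U$, some $I$-state with the single defect $s$ has weight $\beta$;

(C2) every $I$-state has weight at least $\beta$;

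(C3) every exit state has weight at least $\beta$.

The vector $\lambda$ is determined by the other data: $\beta-\lambda(s)$ is the least value of $wx$ over the $I$-states with the single defect $s$. Each condition concerns optimization with every degree confined to a parity interval. So given data can be checked by solving $O(|U|)$ of the matching problems of [7].

With $w=0$, $\lambda=1$ and $\beta=1$, (4.1) is an ordinary blossom inequality. For another example, take $B_v=\{0,\dots,b_v\}$ and $u_e=\max_v b_v$, and let $G[U]$ be $b$-critical in the sense of [1]. Put
$$a=0,\quad I_v=\{b_v\},\quad w=-1,\quad \lambda(\chi_v)=0,\quad\lambda(-\chi_v)=1,\quad\beta=-\lfloor b(U)/2\rfloor.$$
An $I$-state has weight $(|\xi|-b(U))/2$. The three conditions hold, and (4.1) becomes $x(\gamma(U))\le\lfloor b(U)/2\rfloor$.

A factor may leave the chosen runs at many nodes, so the validity of (4.1) requires proof. Let $B^I_v$ consist of all integers from $\min B_v$ to $\max B_v$, except those lying strictly between two successive members of $I_v$. Thus $B_v^I$ is obtained from $B_v$ by filling every gap outside the chosen run.

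LEMMA 1. *If* (C1), (C2) *and* (C3) *hold, every state with $\deg_v\in B^I_v$ for all $v\in U$ has weight at least $\beta$. In particular, every factor satisfies* (4.1).

*Proof.* Choose a counterexample $X$ for which the sum of the distances from $\deg_i(X)$ to $I_i$ is least. Let $W=\{i:\deg_i(X)\notin I_i\}$, which is nonempty by (C2). For $i\in W$, the degree lies above or below the whole run $I_i$. Put $\sigma_i=\chi_i$ or $-\chi_i$ accordingly, and put $\mu_i=\lambda(-\sigma_i)$. Adding a defect $-\sigma_i$ keeps the degree in $B_i^I$ and lowers the distance. Hence $\mu_i>0$.

Choose $v\in W$ with $\mu_v$ largest. Assume $\sigma_v=\chi_v$, the other case being symmetric. Let $h=\max I_v$, so that $h+1\in B_v$.

Take the state given by (C1) for $-\chi_v$ and delete its defect. The resulting state $Y$ has weight $\beta-\mu_v$. It has $\deg_v(Y)-1\in I_v$, and its other degrees lie in their runs. By (C3), $\deg_v(Y)\ne h+1$. Therefore $\deg_v(Y)+1\in I_v$.

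Form the following pieces, each with an associated vector:

- for each edge $e=ij$ of $\gamma(U)$, the unit changes that take $x_e$ from its value in $Y$ to its value in $X$, with vector $\chi_i+\chi_j$ for an increase and $-\chi_i-\chi_j$ for a decrease;
- the defects $s$ of $X$, each with vector $s$;
- for $i\in W$, a total of $|\deg_i(X)-\deg_i(Y)|$ *stubs* at $i$, each with vector $-\sigma_i$;
- for $i\notin W$, a total of $|\deg_i(X)-\deg_i(Y)|/2$ *loops* at $i$, each with vector $\pm2\chi_i$, the sign being that of $\deg_i(Y)-\deg_i(X)$.

Each vector is a sum of one or two signed nodes, and all the vectors add to zero. So these signed nodes can be paired, each $s$ with a $-s$. The pairing links the pieces into cycles and paths. The two extreme pieces of a path are defects or stubs.

For a union $T$ of paths, let $Y+T$ be obtained by making its edge changes and adding its defects to $Y$. Let $X-T$ be obtained by undoing them in $X$. Both are states, and
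$$\Phi(Y+T)+\Phi(X-T)=\Phi(Y)+\Phi(X)<2\beta-\mu_v.\tag{4.2}$$
At each node, the degree of either state moves toward the original degree of the other. It moves by one for each stub of $T$ there and by two for each loop. In particular, both new states have $\deg_i\in I_i$ for $i\notin W$.

Suppose some path $T$ has a stub at $v$ at exactly one extreme. If its other extreme is a defect, $Y+T$ is an $I$-state. If it is a stub at $i$, then $Y+T$ becomes an $I$-state when a defect $-\sigma_i$ is added, at cost $\mu_i\le\mu_v$. In both cases (C2) gives $\Phi(Y+T)\ge\beta-\mu_v$. By (4.2), $X-T$ is a counterexample with smaller distance.

So the stubs at $v$ occur in pairs on paths. Put $k=(h+1-\deg_v(Y))/2$, a positive integer. Since $\deg_v(X)\ge h+1$, there are at least $k$ such paths. Let $T$ be the union of $k$ of them. Then $Y+T$ is an exit state, and (C3) and (4.2) give $\Phi(X-T)<\beta-\mu_v$.

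The state $X-T$ has the same degrees as $X$ on $W-\{v\}$, and
$$\deg_v(Y)\le\deg_v(X-T)<\deg_v(X).$$
If its degree at $v$ lies between two successive members of $I_v$, add a defect $-\chi_v$, at cost $\mu_v$. Whether or not this is needed, the result is a counterexample with smaller distance. This contradiction proves the first assertion.

The second follows because the left-hand side of (4.1) is $\Phi(x[U])$. □

**5. TDI systems and general factors.** The proof of the main theorem follows the primal-dual scheme of Edmonds [6]. As in Pap's work [12], an unweighted result supplies the dual changes, and the inequalities carry weights. Here the dual variable of a blossom may grow only until the blossom can be completed without a defect at no reduced cost.

THEOREM 3. *For every graph $G$, positive integral capacities $u_e$ and sponges $B_v$, the polytope $P(G,B)$ is defined by* (3.1), (3.2) *and the critical inequalities.*

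*If a factor exists and $c$ is integral, the dual of the program minimizing $cx$ over this system has a half-integral optimal solution. The critical inequalities it uses have pairwise disjoint node sets, and it uses* (3.2) *only at nodes outside these sets.*

*Proof.* The system is valid by Lemma 1. Fix an integral $c$.

Consider integers $y_v$ for $v\in V$, together with a laminar family $\mathscr L$ of subsets of $V$. Each $U\in\mathscr L$ has a frame $(U,a^U)$ and a positive integer $z_U$. Put
$$\rho_U(x)=\sum_{e\in\delta(U)}|x_e-a^U_e|,\qquad g_v(t)=\begin{cases}y_v(t-\min B_v)&\text{if }y_v\ge0,\\ y_v(t-\max B_v)&\text{if }y_v<0.\end{cases}$$
There are unique integers $r_e$ and $\theta$ such that, identically in $x$,
$$2cx=\theta+\sum_{e\in E}g_e(x_e)+\sum_{v\in V}g_v(x(\delta(v)))+\sum_{U\in\mathscr L}z_U(\rho_U(x)-1),\tag{5.1}$$
where $g_e(t)=r_et$ if $r_e\ge0$ and $g_e(t)=r_e(t-u_e)$ if $r_e<0$.

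Call $e$ *tight* if $r_e=0$. Any other edge has a *fixed value*, namely the bound at which $g_e$ vanishes. The first requirement on $\mathscr L$ is:

(D1) Each $U\in\mathscr L$ is connected by the tight edges of $\gamma(U)$. For members $U'\subset U$, the vectors $a^{U'}$ and $a^U$ agree on $\delta(U')\cap\delta(U)$.

A state $X=(x,\xi)$ of $U$ then induces a state $X[U']$ with the same degrees on $U'$. It keeps the defects of $X$ in $U'$, and each edge of $\delta(U')\cap\gamma(U)$ contributes defects as in § 4. Define recursively
$$F_U(X)=z_U(|\xi|-1)+\sum_{U'}F_{U'}(X[U'])+\sum_v g_v(\deg_v(X))+\sum_e g_e(x_e).\tag{5.2}$$
The sums range over the children $U'$ of $U$ in $\mathscr L$, the nodes of $U$ in no child, and the edges of $\gamma(U)$ inside no child. The function $F_U$ is affine and integral. Identity (5.1) becomes
$$2cx=\theta+\sum_{U\text{ maximal}}F_U(x[U])+\sum_v g_v(x(\delta(v)))+\sum_e g_e(x_e),\tag{5.3}$$
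where the last two sums range over the nodes and edges inside no member of $\mathscr L$.

Call a state *proper* if $\deg_v\in B_v$ for all its nodes. The other two requirements, for each $U\in\mathscr L$, are:

(D2) $F_U\ge0$ on every proper state.

(D3) There are runs $I^U$ such that, for each signed node $s$ of $U$, some $I^U$-state with the single defect $s$ has $F_U=0$.

Under these requirements, $F_U(x[U])\ge0$ is a critical inequality. So (5.3) expresses $2cx\ge\theta$ as a nonnegative integral combination of members of the system. Also, (D2) for the children of $U$ gives
$$F_U(X)\ge z_U(|\xi|-1)\quad\text{for every proper state }X.\tag{5.4}$$

The requirements hold for $y=0$ and $\mathscr L=\varnothing$. It will be shown that either some factor has $2cx=\theta$, or the integer $\theta$ can be increased while the requirements are kept.

This proves the theorem. If the system is feasible, $\theta$ is bounded, so eventually a factor with $2cx=\theta$ is found. Then (5.3), divided by 2, gives the required dual solution. As $c$ is arbitrary, the system defines $P(G,B)$. If the system is infeasible, there is no factor by Lemma 1.

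*The shrunk graph.* Call $U$ *saturated* if some proper state without defects has $F_U=0$. Give each nontight edge its fixed value. Form $H$ from the tight edges by shrinking the maximal members of $\mathscr L$ and discarding the edges inside them. Give its nodes degrees and sponges as follows.

- An ordinary node $v$ has degree $x(\delta(v))$ and sponge $A_v=\{t\in B_v:g_v(t)=0\}$. This is $B_v$, $\{\min B_v\}$ or $\{\max B_v\}$.
- A shrunk node $U$ has degree $\rho_U(x)$. Its sponge $A_U$ is $\{0,1\}$ if $U$ is saturated and $\{1\}$ otherwise.

Each degree is a constant plus a signed sum of the incident edge variables. Theorem 2 therefore applies after the sponges are translated by these constants.

Suppose $H$ has a solution with zero error. By (D3) and the definition of saturation, it extends inside each maximal $U$ to a proper state with $F_U=0$. By (5.3), the resulting factor has $2cx=\theta$.

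Otherwise choose a component $H'$ of $H$ whose least error $\eta$ is positive, and apply Theorem 2 to $H'$.

*The dual change.* Add $\varepsilon_v$ to $y_v$ at each ordinary node of $H'$, and add $\varepsilon_U$ to $z_U$ at each shrunk node. Discard any $U$ whose value $z_U$ becomes zero.

For each component $K$ of $H'[D]$, add to $\mathscr L$ the set $\bar K$ of nodes of $G$ that it represents, with $z_{\bar K}=1$. Its frame takes the values of Theorem 2(iii) on tight edges and the fixed values on the other edges.

If $\chi_U$ is present at a shrunk node, then $b_U=1$ and $\rho_U=0$. In an optimal solution this is impossible when $0\in A_U$. Thus:

(5.5) If $\varepsilon_U=1$ or $U\in D$, then $U$ is not saturated.

For $U\in K$, Theorem 2(iv) gives the error $\chi_U$, and hence $\rho_U=0$, with $x=a^{\bar K}$ on $\delta(\bar K)$. So the two frames agree on their common edges. The error $-\chi_U$ is also attainable with the same boundary values, so $K\ne\{U\}$. Hence $\bar K$ is a new set.

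*The value of $\theta$ increases.* Write $\deg_i(x)$ for the degree of a node $i$ of $H'$, as an affine function of all the edge variables. The last two sums of (5.1) together increase by
$$\Delta(x)=\sum_{\varepsilon_i=1}(\deg_i(x)-\min A_i)+\sum_{\varepsilon_i=-1}(\max A_i-\deg_i(x))+\sum_K(\rho_{\bar K}(x)-1).$$
So $r_e$ becomes $r_e-\Delta_e$, where $\Delta_e$ is the coefficient of $x_e$ in $\Delta$. Note that $\Delta_e=0$ for an edge inside an old or new member of $\mathscr L$. Therefore (D1) continues to hold.

Let $V'$ be the set of nodes of $G$ represented in $H'$. Then $|\Delta_e|$ is at most the number of ends of $e$ in $V'$. Using the values before the change, put $\pi_v=y_v+\sum_{U\ni v}z_U$. By (5.1), an edge $e=ij$ has $r_e\equiv\pi_i+\pi_j\pmod 2$. Since tight edges connect $V'$, the number $r_e$ is even for every $e\in\gamma(V')$.

Consequently $|\Delta_e|\le|r_e|$ for every nontight edge. So the new $g_e$ still vanishes at the old fixed value.

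For an edge of $H'$, we have $\Delta_e=\varepsilon\cdot M_e$ if it has no end in $D$, and $\Delta_e=0$ otherwise. All remaining tight edges have $\Delta_e=0$.

Take an optimal solution of $H'$. Extend it to a vector $x$ on $E$, using the fixed values on nontight edges and arbitrary values elsewhere. By Theorem 2(ii), every old and new $g_e$ vanishes at $x_e$. By Theorem 2(i) and (3.3), $\Delta(x)=-\eta$. Evaluating the old and new identities (5.1) at $x$ shows that $\theta$ increases by $\eta$.

*Requirements* (D2) *and* (D3) *are kept.* Among the old functions $F_U$, only those of shrunk nodes of $H'$ change, and they change by $\varepsilon_U(|\xi|-1)$. This does not affect (D3). For $|\xi|\ge1$, (D2) follows from (5.4) with the new $z_U$. For $\xi=0$, the value falls only if $\varepsilon_U=1$, and then by (5.5) it was at least 1.

Now consider a new set $\bar K$. On a proper state, all terms of (5.2) after the first are nonnegative integers. If $F_{\bar K}<0$, then $\xi=0$ and all these terms vanish. The nontight edges occurring in (5.2) then have their fixed values, and each ordinary node has its degree in $A_v$. By (5.4) and the definition of saturation, each child $U$ has $\rho_U\in A_U$. This gives zero error on $K$, contrary to Theorem 2(iv). So (D2) holds.

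For (D3), use the runs $I^U$ in each child $U$. At an ordinary node, use the run of $B_v$ containing $J_v$. Let $s$ be a signed node of $\bar K$. If it is at an ordinary node, take the choice with error $s$ from Theorem 2(iv). If it is in a child $U$, take the choice with error $\chi_U$. In either case add the defect $s$.

Each ordinary node now has its degree in $J_v$. By (5.5), each child receives exactly one defect. Fill in the children by (D3). The resulting state has its degrees in the chosen runs and has $F_{\bar K}=0$. □

The system of Theorem 3 need not be TDI. Take the triangle of [1], with $B_v=\{0,1,2\}$ and $u_e=2$, for which $x(E)\le3$ is essential. This inequality depends on the constraints at all three nodes, so it could be critical only with $U=V$. The runs would be single integers with an odd sum $m\le5$. Then (C1) would give $\lambda(\chi_v)+\lambda(-\chi_v)=m-6<0$, contrary to (C2).

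The missing inequalities are half-sums. Take critical inequalities on pairwise disjoint sets, inequalities (3.2) for distinct nodes outside these sets, and inequalities (3.1) for distinct edges. Any of the three groups may be empty. If half their sum has integral coefficients and right-hand side, call it *composite*. The $b$-bicritical inequalities of [1] are composite, with the first group empty.

THEOREM 4. *If the $B_v$ are sponges and a factor exists, then* (3.1), (3.2) *and the composite inequalities form a* TDI *defining system for $P(G,B)$ with integral data.*

*Proof.* All these inequalities are valid. For an integral $c$, take the final identity (5.3) and divide it by 2. The number $\theta/2$ is the cost of a factor, so it is an integer. Separate the integer parts of the multipliers $|y_v|/2$ and $|r_e|/2$. What remains is an integral affine function, and it is the slack of a composite inequality. Thus $cx\ge\theta/2$ is a nonnegative integral combination of members of the system. Since this holds for every integral $c$, the system defines $P(G,B)$ and is TDI. □

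Another consequence is that each objective function depends on only one run at each node.

COROLLARY 1. *For sponges $B_v$, the polytope $P(G,B)$ is the intersection of the polytopes $P(G,B^I)$ over all choices $I$ of one run at each node. If a factor exists and $c$ is integral, then*
$$\min\{cx:x\in P(G,B)\}=\max_I\ \min\{cx:x\in P(G,B^I)\}.$$

*Proof.* Each $P(G,B^I)$ contains $P(G,B)$ and satisfies (3.1) and (3.2). By Lemma 1, it also satisfies every critical inequality whose runs are taken from $I$. This gives the first assertion. The critical inequalities in the dual solution of Theorem 3 have disjoint node sets, so one choice of $I$ serves for all of them. □

**6. Minimal systems.** Call a sponge of nonnegative integers *mixed* if both 1 and 2 occur as differences of successive members. Fix a mixed sponge $S$. An *$S$-instance* is a graph with unit capacities in which every $B_v$ is $S$ or $\{1\}$.

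The *size* of an integral matrix is the number of its rows and columns plus the total binary length of its nonzero entries. The next construction is in the spirit of Itai's encoding of linear equations by multicommodity flows [8].

THEOREM 5. *Fix a mixed sponge $S$. Given an integral matrix $R$ with $n$ columns, one can construct in polynomial time an $S$-instance with $O(\operatorname{size}R)$ edges, a nonempty face $Q$ of its factor polytope $P$, and integral affine functions $L_1,\dots,L_n$ with the following property.*

*The map $z\mapsto L_z=\sum z_iL_i$ is a bijection from $\{z\ge0:Rz=0\}$ onto the affine functions on $P$ that are nonnegative and vanish on $Q$. There are factors $x^1,\dots,x^n$ such that its inverse is given by $z_i=L_z(x^i)$.*

*Proof.* It may be assumed that every equation has the form
$$z_i+z_j=z_l\quad\text{with }i,j,l\text{ distinct}.\tag{6.1}$$
Indeed, an equality $z=z'$ is expressed by $z+o=z'$ and $z'+o=z$, with a new variable $o$. So variables can be copied, added and doubled. Write each row of $Rz=0$ as an equality of two sums with nonnegative coefficients, adding $z_1$ to both so that neither is empty. Compute each sum in a new variable by binary expansion, and equate the two. This takes $O(\operatorname{size}R)$ variables and equations. Each new variable is a nonnegative integral linear form in the old ones, so the result for the new system implies the result for $R$.

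*A directed graph.* Build $\Gamma$ with a central node $h$ as follows.

- For each variable $z_i$, take nodes $p_i,p_i'$, arcs $hp_i$ and $p_i'h$, and a *marked* arc $e_i=p_ip_i'$.
- For the $k$th equation (6.1), take nodes $q_k,q_k'$, arcs $q_kh$ and $hq_k'$, and a marked arc $f_k=q_kq_k'$. Add four *links* $q_k'p_i$, $p_j'q_k$, $q_k'p_l$ and $p_l'q_k$.

A *configuration* is a set of node-disjoint directed cycles of $\Gamma$, with at most one of their marked arcs *selected*. It is recorded by the incidence vector $X$ of its arcs and the incidence vector $t$ of the selection.

*Configurations as factors.* Somewhere in $S$, a difference 1 is next to a difference 2. So for some $m$, the set $S\cap[m,m+3]$ is $m+\{0,2,3\}$ or $m+\{0,1,3\}$.

Take an $S$-node with $m$ pendant edges to $\{1\}$-nodes and three further edges. In the second case, subdivide each of the three by a $\{1\}$-node. In both cases the number of the three outer edges used may be 0, 2 or 3. Call this gadget a *junction*.

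Replace each node $v$ of $\Gamma$ by two adjacent $\{1\}$-nodes $v^+,v^-$. Replace an unmarked arc $vv'$ by an edge from $v^+$ to $v'^-$. Replace a marked arc $vv'$ by a junction whose outer edges go to $v^+$, to $v'^-$, and to one common $\{1\}$-node $\omega$. Finally join $\omega$ to an $S$-node having $m'$ pendant edges to $\{1\}$-nodes, where $m',m'+1\in S$.

In a factor, at most one junction uses its edge to $\omega$. Every other junction uses both or neither of its two remaining outer edges. The nodes $v^+$ and the nodes $v^-$ have equal total degree, so this also holds for a junction that uses its edge to $\omega$. That junction must then use both.

It follows that factors correspond bijectively to configurations. The edge $v^+v^-$ is used exactly when $v$ lies on none of the cycles. The entries of $(X,t)$ are edge variables, and all other edge variables are integral affine functions of them.

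*The face.* Let $Q$ be the smallest face of $P$ containing the empty configuration and the following single cycles:

(a) $hp_ip_i'h$ with $e_i$ selected, for each variable;

(b) $hq_k'p_ip_i'h$ with $e_i$ selected, for each link of the form $q_k'p_i$, and $hp_jp_j'q_kh$ with $e_j$ selected, for each link of the form $p_j'q_k$;

(c) $q_kq_k'p_lp_l'q_k$, once with $e_l$ selected and once with $f_k$ selected, for each equation;

(d) $q_kq_k'p_ip_i'hp_jp_j'q_k$ with $f_k$ selected, for each equation.

Let $x^i$ be the cycle in (a) with nothing selected. If $z_{l(k)}$ is the right-hand side of the $k$th equation, put
$$L_z=\sum_i z_i\,(X(e_i)-t(e_i))-\sum_k z_{l(k)}\,t(f_k).$$
Then $L_z(x^i)=z_i$.

Let $z\ge0$ satisfy the equations. A cycle through $f_k$ continues through $e_i$ or $e_l$, and arrives through $e_j$ or $e_l$. So it contains $e_l$ or both $e_i$ and $e_j$. Hence $L_z\ge0$ on $P$. It vanishes on all the listed configurations, and therefore on $Q$.

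Conversely, let $L$ be affine, nonnegative on $P$ and zero on $Q$. As it vanishes on the empty configuration, write $L=\ell X-\mu t$. Each node other than $h$ is joined to $h$ by exactly one arc. By adding multiples of the flow conservation equations, assume that $\ell=0$ on the arcs at $h$.

Put $z_i=\ell(e_i)=L(x^i)\ge0$. Then (a) gives $\mu(e_i)=z_i$, and (b) gives $\ell=0$ on the links. Next (c) gives $\ell(f_k)=0$ and $\mu(f_k)=z_l$. Finally (d) gives $z_i+z_j=z_l$. Thus $L=L_z$ on $P$. □

THEOREM 6. *Fix a mixed sponge $S$.*

(i) *There are arbitrarily large $S$-instances whose factor polytope has a facet such that every integral inequality defining it has a coefficient of absolute value $2^{\Omega(|E|)}$.*

(ii) *It is* coNP-*hard to decide whether a given valid inequality for the factor polytope of an $S$-instance is essential.*

*Proof.* For (i), apply Theorem 5 to $z_{i+1}=2z_i$, for $i=1,\dots,N$. The instance has $O(N)$ edges. The cone is a ray, so $Q$ is a facet. Let an integral inequality $cx\ge\beta$ define it, and let $x^0$ be a factor in $Q$. Then
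$$c(x^{N+1}-x^0)=2^Nc(x^1-x^0)\ge2^N.$$
So some $|c_e|$ is at least $2^N/|E|$.

For (ii), use the familiar subset sum reduction for Hilbert bases (see [5]). Let $k_1,\dots,k_n$ be positive integers with sum $K$, and let $T$ be an integer with $0<T<K$. Apply Theorem 5 to
$$k_1z_1+\dots+k_nz_n=Tz_{n+1}+(K-T)z_{n+2}.\tag{6.2}$$
The all-ones vector $\mathbf 1$ is a solution, so $L_{\mathbf 1}\ge0$ is a nontrivial integral valid inequality, tight on $Q$.

Suppose it is the sum of two nontrivial valid inequalities with integral left-hand sides. Both are tight on $Q$, so their slacks at factors are integers. By Theorem 5, they correspond to nonzero nonnegative integral solutions of (6.2) with sum $\mathbf 1$. Conversely, two such solutions give such a decomposition.

In a pair of this kind, one solution has $(z_{n+1},z_{n+2})=(1,0)$. So a pair exists exactly when some of the $k_i$ sum to $T$. Therefore $L_{\mathbf 1}\ge0$ is essential exactly when the subset sum problem has no solution. □

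Large facet coefficients are also known for odd-red perfect matchings (Nägele, Nöbel and Zenklusen [11]). For general factors, Theorem 6(i) and the theorem of Edmonds and Johnson locate the boundary exactly. Consider a family of sponges of nonnegative integers that contains $\{1\}$. Its factor polytopes have integral defining systems with uniformly bounded left-hand side coefficients if and only if no member of the family is mixed.
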